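# The Complexity of Model-Free Variable Selection for the Feature-Based Newsvendor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A newsvendor who may consult only $d$ of $D$ covariates wants the cheapest linear ordering rule within that budget. Existing near-optimality guarantees assume a demand model, exceed the budget, or require solving an NP-hard problem. We show that none of these concessions is needed when the covariates are independent and sub-Gaussian. For every demand with finite mean, however it depends on the covariates, we find a rule with at most $d$ covariates and at most $1+\epsilon$ times the optimal expected cost, in time $f(\epsilon)\,d^{O(1/\epsilon)}\mathrm{poly}(D)$. The exponent is optimal for statistical query algorithms, even with standard Gaussian covariates, for which least-squares selection is solved by sorting. For these covariates we determine the whole bi-criteria trade-off: if $(1+\eta)d$ of them are allowed, with $0\le\eta\le1$, the optimal exponent is of order $1/(\epsilon+\eta)+\log(1/\epsilon)$. For correlated Gaussian covariates, we reduce the problem to least-squares subset selection.

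## 1. Introduction

Feature-based newsvendor policies map covariates such as weather, prices and calendar effects to an order quantity [3]. Each covariate must be collected and explained, so a manager often fixes how many a policy may use. The benchmark is then the lowest expected cost of a linear rule within this budget.

Yuan and Wang [27] studied this problem from two sides. On the computational side, they prove that the empirical problem is NP-hard, and they give a rounding algorithm that may exceed the budget and needs a large ridge penalty. On the statistical side, they analyze the exact empirical minimizer with a small ridge penalty, assuming that demand is a sparse linear function plus independent noise. The two guarantees thus concern different estimators. The second also excludes the case in which the budget forces a real choice, because many covariates affect demand, possibly in nonlinear ways. This leads to our question:

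> **Without any model of demand, how much computation does it take to find a nearly optimal ordering rule within the budget?**

We answer it in four steps.

(I) **An approximation scheme with the exact budget.** For independent sub-Gaussian features and arbitrary demand, we reach $1+\epsilon$ times the optimal expected cost with at most $d$ features. The time is $f(\epsilon)d^{O(1/\epsilon)}\mathrm{poly}(D)$, and the sample size is logarithmic in $D$ (Theorem 1).

(II) **The value of extra features.** For standard Gaussian features, a budget of $(1+\eta)d$ brings the time to $f(\epsilon)D^{O(\Lambda(\epsilon,\eta))}$, where
$$\Lambda(\epsilon,\eta)=\frac1{\epsilon+\eta}+\log\frac1\epsilon$$
(Theorem 2).

(III) **Correlated features.** For Gaussian features with any known covariance, the problem reduces to $f(\epsilon)$ least-squares selection problems (Theorem 3). This gives an approximation scheme for the autoregressive design used in the experiments of [27].

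(IV) **A matching lower bound.** Every statistical query algorithm needs an exponent of order $\Lambda(\epsilon,\eta)$ (Theorem 4). This holds although the loss is convex, the features are independent standard Gaussians, and $D=4d$.

These results classify the complexity of the problem and do not give a practical method. The factor $f(\epsilon)$ in our proofs is doubly exponential in a power of $1/\epsilon$.

### 1.1 Related Works

**Sparse Quantile Regression.** The newsvendor loss is a multiple of the quantile loss. Estimation theory for sparse conditional quantiles is developed in [4, 6]. Greenshtein [18] studies competition with the best subset without a model. To our knowledge, no earlier polynomial-time method attains the ratio $1+\epsilon$ with the exact budget and arbitrary demand, even for standard Gaussian features.

**Variable Selection.** For Lipschitz losses, additive error $\epsilon$ against a rule $\omega$ is attainable with $O(\|\omega\|_1^2/\epsilon^2)$ features [23]. Under a restricted condition number $\kappa$, one can use $O(\kappa d)$ features [2], or keep the budget and obtain a fraction $1-e^{-1/\kappa}$ of the possible improvement [13]. For arbitrary demand, the newsvendor risk has no bounded condition number. Guarantees for sparse ridge regression appear in [25, 26]. The hardness results [16, 17, 21, 28] use dependent features, whereas ours uses independent ones.

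**Agnostic Learning.** Proper learners under Gaussian marginals extract a low-dimensional subspace from low-degree moments and search inside it [9, 24]. Diakonikolas et al. [8] iterate this with conditional moments. We borrow both ideas. Projection onto the subspace destroys sparsity, however, so we must rebuild the discarded component. We also use Appell polynomials as in [20], Fourier smoothing as in [10], the separate treatment of large coefficients from [7], pipage rounding [1], and Maurey's sampling argument [22]. The lower bound follows the hidden-direction method of [11, 12, 15], with an oscillating perturbation in the spirit of [5]. The new point there is that the cardinality constraint forces the algorithm to find the hidden direction.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $x_+=\max\{x,0\}$, and $x_J$ for $x$ with the entries outside $J$ set to zero. The variable $G$ is standard Gaussian with density $\varphi$, and $\chi_A$ is the characteristic function of $A$. Constants $C$ and $O(\cdot)$ depend only on the parameters $b,h,K$ below and may change between occurrences. The quantities $C_k$ and $f(\cdot)$ may also depend on their argument, but not on $d$, $D$ or the distribution.

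## 2. Problem Setup

Let $X\in\mathbb R^D$ be the features and $Y$ the demand. With unit shortage and holding costs $b,h>0$, put $\ell(r)=br_++h(-r)_+$ and
$$\mathcal R(\omega,c)=\mathbb E\,\ell(Y-\omega^\top X-c),\qquad \mathrm{OPT}=\min_{\|\omega\|_0\le d,\ c}\mathcal R(\omega,c).$$
We fix a minimizer $(\omega^*,c^*)$. The algorithm receives i.i.d. copies of $(X,Y)$.

**Assumption 1 (Structure of Data).**

(I) The demand satisfies $\mathbb E|Y|<\infty$.

(II) The features are independent, with mean $0$, variance $1$ and $\mathbb Ee^{tX_j}\le e^{K^2t^2/2}$ for all real $t$.

The constant $K$ is known. The laws of the features are unknown, and they may be discrete and differ from each other. The conditional law of $Y$ given $X$ is otherwise unrestricted.

**Remark 1 (Need for a Condition on Features).** For general finitely supported $(X,Y)$, deciding whether $\mathrm{OPT}=0$ is NP-hard [21]. Achieving any finite approximation ratio is then NP-hard as well.

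**Remark 2 (Model of Computation).** We count arithmetic operations. Linear programs, convex quadratic programs and eigendecompositions are treated as polynomial-time primitives.

Section 3 presents the approximation scheme. Section 4 treats extra features and correlation, and Section 5 gives the lower bound. All proofs are in the appendix.

## 3. An Approximation Scheme with the Exact Budget

We search for a center $u$ such that the residual $Y-u^\top X$ looks independent of $(\omega^*-u)^\top X$ through $k$ moments. Around such a center, demand behaves like a linear model with independent noise. Selection in that model can be done by rounding a convex program.

### 3.1 Localization

**Proposition 1 (Initial Ball).** Under Assumption 1, $O(d\log(2D))$ samples and one linear program yield $(\omega_0,c_0)$ with $\|\omega_0\|_0\le d$ and a radius $\rho$ such that, with probability at least $0.96$,
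$$\|(\omega^*,c^*)-(\omega_0,c_0)\|\le\rho\le C\cdot\mathrm{OPT}.$$

If $\rho=0$ we are done. Otherwise we replace $Y$ by $(Y-c_0)/\rho$ and rescale the weights. From now on,
$$\|\omega^*-\omega_0\|\le1,\qquad |c^*|\le1,\qquad \mathrm{OPT}\ge1/C. \tag{1}$$
It therefore suffices to achieve additive error $\epsilon/C$. Let $L(\omega)=\mathbb E|Y-c^*-\omega^\top X|$. Since $\ell(r)=\frac{b+h}2|r|+\frac{b-h}2r$ and $X$ is centered,
$$\mathcal R(\omega,c^*)-\mathrm{OPT}=\tfrac{b+h}2\big(L(\omega)-L(\omega^*)\big). \tag{2}$$

### 3.2 Reduction to a Linear Demand Model

Fix a large integer $k$. Then fix $\delta\le1/C_k$ sufficiently small, with $1/\delta$ an integer. A *node* is a pair $(u,J)$ of a center $u\in\mathbb R^D$ and a working set $J\subseteq[D]$ that contains the support of $u$.

At a node, let $Z=Y-u^\top X$, and let $\tilde Z$ be the nearest point to $Z$ in the grid $4^{-k}\mathbb Z\cap[-k,k]$. For each grid point $z$, put $g_z=\mathbf 1\{\tilde Z=z\}$ and $p_z=\mathbb Eg_z$.

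The Appell polynomials $P_{j,0}=1,P_{j,1},\dots$ of $X_j$ are defined recursively by
$$x^a=\sum_{i=0}^a\binom ai P_{j,i}(x)\,\mathbb EX_j^{a-i}.$$
For a tuple $I$ of indices in which $j$ occurs $\alpha_j$ times, put $X_I=\prod_jX_j^{\alpha_j}$ and $P_I=\prod_jP_{j,\alpha_j}(X_j)$. The *moment matrix* $B$ of the node has entries
$$B[j,(z,I)]=\mathbb E[g_zP_{(j,I)}]/N_k,\qquad j\in[D],\quad I\in J^r,\quad 0\le r<k.$$
Lemma 1 supplies a normalization $N_k\le C_k$ for which $\|B\|_F\le1$. We call a vector $x$ *quiet* if $\|B^\top x\|\le\delta^{1/5}$.

Let $X'$ be a copy of $X$ that is independent of $(X,Y)$, and set
$$L_u(v)=\mathbb E|Z-c^*-v^\top X'|.$$
This is the absolute loss of the weights $u+v$ in the linear demand model with coefficients $u$ and independent noise distributed as $Z$.

**Proposition 2 (Decoupling).** Let $v$ be quiet and supported on $J$, with $\sigma=\|v\|\le2$.

(I) Suppose $\|v\|_\infty\le k^{-1/2}$. For every quiet $\bar v$ supported outside $J$ with $\|\bar v\|\le1$,
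$$L(u+v)\le L_u(v)+C/k,\qquad L_u(v)\le L(u+v+\bar v)+C/k.$$

(II) Suppose $X\sim\mathcal N(0,I_D)$. Let $H(t)=\mathbb E|Z-c^*-\sqrt tG|$ with $G$ independent of $Z$. For a constant $C_1$ and $\gamma=C_1/k$,
$$H((1-\gamma)\sigma^2)-e^{-k/C}\le L(u+v)\le H((1+\gamma)\sigma^2)+e^{-k/C}.$$

The error $1/k$ produces the optimal exponent. The vector $\bar v$ lets us discard the features outside $J$, so that the base of the exponent is $d$ rather than $D$.

### 3.3 Search and Rounding

At each node we compute an estimate $\widehat B$ whose rows are each within $\delta/\sqrt{|J|+d}$ of those of $B$. Let $\beta_j$ be the norm of row $j$ of $\widehat B$, and let $\widehat B_J$ consist of the rows in $J$. Define
$$M=\widehat B_J\widehat B_J^\top+3\,\mathrm{Diag}(\beta_j^2:j\in J).$$
Then $\operatorname{tr}M\le16$. Let $\mathcal E$ be the set of vectors in an orthonormal eigenbasis of $M$ whose eigenvalues are at least $\delta^2$, so that $|\mathcal E|\le16/\delta^2$. A node has three kinds of children.

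- A *step* replaces $u$ by $u\pm\delta e$ for some $e\in\mathcal E$.
- A *pin* adds a number from $k^{-1}\mathbb Z\cap[-1,1]$ to one coordinate $u_j$ with $j\in J$.
- An *expansion* adds to $J$ the $d/\delta^2$ outside indices with the largest $\beta_j$, or all of them if fewer remain.

Let $\kappa_j=\mathbb EX_j^3$ and $\mu(v)=\sum_j\kappa_jv_j^3$, and let $\widehat\kappa_j$ estimate $\kappa_j$ within $\delta$. Given an integer budget $d'$ and parameters $\theta,m$, we optimize over the laws of random variables $\mathbf v_j$, $j\in J$, where $\mathbf v_j$ takes values in the finite set $[-\theta,\theta]\cap\big(\{-u_j\}\cup\delta|J|^{-1/2}\mathbb Z\big)$:
$$
\begin{aligned}
\min\quad&\sum_j\mathbb E\mathbf v_j^2+\delta^{-1/2}\Big(\|\widehat B_J^\top\mathbb E\mathbf v\|^2+3\sum_j\beta_j^2\,\mathbb E\mathbf v_j^2\Big)\\
\text{s.t.}\quad&\sum_j\mathbb P(u_j+\mathbf v_j\ne0)\le d',\qquad\Big|\sum_j\widehat\kappa_j\mathbb E\mathbf v_j^3-m\Big|\le e^{-k}.
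\end{aligned}\tag{3}
$$
This is a convex quadratic program in the probabilities. Lemma 3 rounds its solution to a vector $\widehat v$ with $\|u+\widehat v\|_0\le d'$.

**Algorithm 1 (Search and Round).**

1. Apply Proposition 1 and normalize as in (1). Take the root $(\omega_0,J_0)$, where $J_0\supseteq\operatorname{supp}\omega_0$ and $|J_0|=d$.
2. Generate all nodes reachable by at most $4k$ pins and at most $2/\delta^2$ other moves.
3. At each node, solve (3) with $d'=d$ for every $\theta\in\{\sqrt i/k:i\in[k]\}$ and $m\in e^{-k}\mathbb Z\cap[-C,C]$. Round each feasible instance, and keep $u+\widehat v$ if it is within distance $4$ of $\omega_0$.
4. For each kept $\omega$ and each $c\in e^{-k}\mathbb Z\cap[-1,1]$, estimate $\mathcal R(\omega,c)-\mathcal R(\omega_0,0)$ within $e^{-k}$. Return the pair with the lowest estimate.

**Theorem 1 (Approximation Scheme).** Let Assumption 1 hold, let $\epsilon\in(0,1/2)$, and take $k=\lceil C/\epsilon\rceil$. With probability at least $0.9$, Algorithm 1 returns $(\widehat\omega,\widehat c)$ with
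$$\|\widehat\omega\|_0\le d,\qquad\mathcal R(\widehat\omega,\widehat c)\le(1+\epsilon)\,\mathrm{OPT}.$$
It uses $f(\epsilon)d^{O(1/\epsilon)}\log(2D)$ samples and time $f(\epsilon)d^{O(1/\epsilon)}\mathrm{poly}(D)$, where the degree of the polynomial is an absolute constant.

## 4. Guarantees for Gaussian Features

### 4.1 Bi-Criteria Trade-off

Proposition 2(II) expresses the decoupling error as a relative change of variance. Extra features reduce that variance, so they can pay for the error.

**Theorem 2 (Bi-Criteria Guarantee).** Let $X\sim\mathcal N(0,I_D)$, $\mathbb E|Y|<\infty$, $\epsilon\in(0,1/2)$ and $\eta\in[0,1]$. With $f(\epsilon)D^{O(\Lambda(\epsilon,\eta))}$ samples and time, one can find with probability at least $0.9$ a rule with
$$\|\widehat\omega\|_0\le(1+\eta)d,\qquad\mathcal R(\widehat\omega,\widehat c)\le(1+\epsilon)\,\mathrm{OPT}. \tag{4}$$

Thus any fixed percentage of extra features lowers the exponent from order $1/\epsilon$ to order $\log(1/\epsilon)$.

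### 4.2 Correlated Features

**Theorem 3 (Reduction to Least Squares).** Let $X\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$ known, let $\mathbb E|Y|<\infty$, and let $\epsilon\in(0,1/2)$. Suppose an oracle returns $(1+\epsilon)$-approximate solutions of
$$\min_{\|\omega\|_0\le d}\ (\omega-u)^\top(\Sigma+\Gamma)(\omega-u) \tag{5}$$
for all $u$ and all $\Gamma$ with $\operatorname{rank}\Gamma\le f(\epsilon)$ and $0\preceq\Gamma\preceq f(\epsilon)\Sigma$. With $f(\epsilon)$ oracle calls and $f(\epsilon)D^{O(1/\epsilon)}$ samples and further time, one can find with probability at least $0.9$ a $d$-sparse rule of cost at most $(1+C\epsilon)\mathrm{OPT}$.

**Corollary 1 (Decaying Correlations).** Fix $a>0$ and $\varrho\in(0,1)$. If $\Sigma\succeq aI$ and $|\Sigma_{ij}|\le\varrho^{|i-j|}$, the oracle can be implemented in polynomial time for each fixed $\epsilon$. Selection with the exact budget therefore has a polynomial-time approximation scheme for such features.

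This covers the covariance $\Sigma_{ij}=0.5^{|i-j|}$ used in [27].

## 5. Computational Lower Bound

A *statistical query* algorithm [19] with tolerance $\alpha$ adaptively chooses functions $q(X,Y)\in[-1,1]$. For each, it receives an arbitrary number within $\alpha$ of $\mathbb Eq$. Tolerance $\alpha$ corresponds to the accuracy of an average of about $\alpha^{-2}$ samples.

**Theorem 4 (Statistical Query Lower Bound).** There is $C=C(b,h)$ such that the following holds for $\epsilon\in(0,1/C)$, $\eta\in[0,1]$, all sufficiently large $d$, and $X\sim\mathcal N(0,I_{4d})$. Any statistical query algorithm that achieves (4) with probability at least $1/2$ for every integrable demand must use tolerance below $d^{-\Lambda(\epsilon,\eta)/C}$ or make at least $e^{\sqrt d/8}$ queries.

**Remark 3 (Tightness).** After localization, our algorithms see the data only through estimates of bounded expectations. On the hard instances, an initial ball is known in advance (Appendix EC.6). The exponents in Theorems 1 and 2 are therefore optimal up to constant factors within the statistical query model. The barrier is computational: by the usual Rademacher bound, empirical risk minimization over the sparse rules in that ball needs only $O(d/\epsilon^2)$ samples.

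## 6. Conclusion

With independent features, the best sparse ordering rule can be approximated to any fixed accuracy in polynomial time, without a demand model or extra features. The degree of the polynomial is of order $1/\epsilon$, and statistical query algorithms cannot do better.

Three questions remain. One is whether $f(\epsilon)$ can be made singly exponential. Another is whether Theorem 2 extends to all features satisfying Assumption 1. The last is whether the lower bound holds for all algorithms under a standard hardness assumption.

# Appendix

## EC.1. Proof of Proposition 1

Let $\ell_-=\min(b,h)$ and $\ell_+=\max(b,h)$. For $\Delta=(v,t)$, put $S_\Delta=v^\top X+t$. We have $\mathbb ES_\Delta^2=\|\Delta\|^2$ and $\mathbb ES_\Delta^4\le C\|\Delta\|^4$. Hölder's inequality then gives $\mathbb E|S_\Delta|\ge a\|\Delta\|$ for a known $a=a(K)>0$. In particular, $\mathcal R$ is coercive and the optimum exists.

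**The center.** Let $\lambda=a\ell_-/(4\sqrt d)$, and let $\mathbb E_n$ and $\mathcal R_n$ denote empirical averages and risks. Symmetrization and contraction give
$$\mathbb E\sup_{\|\Delta\|_1\le1}\big|\mathbb E_n|S_\Delta|-\mathbb E|S_\Delta|\big|\le C\sqrt{\log(2D)/n}.$$
Take $n\ge Cd\log(2D)$. By Markov's inequality, with probability at least $0.98$,
$$\ell_-\mathbb E_n|S_\Delta|\ge a\ell_-\|\Delta\|-\lambda\|\Delta\|_1\ \text{ for all }\Delta,\qquad\mathcal R_n(\omega^*,c^*)\le100\,\mathrm{OPT}.$$
Let $(\omega_1,c_0)$ minimize $\mathcal R_n(\omega,c)+\lambda\|\omega\|_1$, and let $\Delta=(v,t)$ be its difference from $(\omega^*,c^*)$. Then
$$\ell_-\mathbb E_n|S_\Delta|\le\mathcal R_n(\omega_1,c_0)+\mathcal R_n(\omega^*,c^*)\le200\,\mathrm{OPT}+\lambda\big(2\sqrt d\|v\|-\|v\|_1\big).$$
Hence $(a\ell_--3\lambda\sqrt d)\|\Delta\|\le200\,\mathrm{OPT}$, so $\|\Delta\|\le C\cdot\mathrm{OPT}$. Let $\omega_0$ be a nearest $d$-sparse vector to $\omega_1$. Then $\|\omega_0-\omega^*\|\le2\|v\|$, and so $\mathcal R(\omega_0,c_0)\le C\cdot\mathrm{OPT}$.

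**The radius.** Put $Z_0=Y-\omega_0^\top X-c_0$. Let $s$ be the largest value of $|Z_0|$ in a fresh sample of sufficiently large constant size. With probability at least $0.98$, we have both $s\le C\cdot\mathrm{OPT}$ and $\mathbb P(|Z_0|>s)\le(a\ell_-/(4\ell_+))^2$. For every $\Delta$,
$$\ell(Z_0-S_\Delta)-\ell(Z_0)\ge\ell_-|S_\Delta|-2\ell_+s-2\ell_+|S_\Delta|\mathbf 1\{|Z_0|>s\}.$$
By Cauchy–Schwarz, the expectation of the right side is at least $a\ell_-\|\Delta\|/2-2\ell_+s$. For $\Delta=(\omega^*-\omega_0,c^*-c_0)$, the expectation of the left side is nonpositive, because $\omega_0$ is feasible. Thus $\rho=4\ell_+s/(a\ell_-)$ works. ∎

## EC.2. Proof of Proposition 2

Write $V=v^\top X$, $\bar V=\bar v^\top X$ and $s=\max(\sigma,e^{-k})$. In Part (II), take $\bar v=0$.

**Lemma 1 (Moment Matrix).** There is $N_k\le C_k$ for which $\|B\|_F\le1$ at every node. Moreover, define
$$a_z=\sup\Big\{|\mathrm{Cov}(g_z,e^{\zeta V})|+|\mathbb E[g_z\bar Ve^{\zeta V}]|:\ \zeta\in\mathbb C,\ |\zeta|\le\tfrac{\sqrt k}{9Ks}\Big\}.$$
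Then $\sum_za_z\le Ce^{-k}$ and $\sum_z|\mathbb E g_zV|\le e^{-2k}$.

*Proof.* By induction, $\mathbb EP_{j,a}(X_j)=0$ for $a\ge1$. Hence $P_I$ and $P_{I'}$ are orthogonal unless $I$ and $I'$ contain the same set of indices. The Gram matrix of $\{P_I:1\le|I|\le k\}$ is therefore block diagonal, and its block sizes and entries are bounded by $C_k$. Let $N_k^2$ be the resulting bound on its operator norm. Then $\sum_I(\mathbb Eg_zP_I)^2\le N_k^2p_z$. Summing over $z$ gives $\|B\|_F\le1$.

Multiplying the defining recursions over $j$ gives
$$X_I=\sum_{I'\subseteq I}P_{I'}\,\mathbb EX_{I\setminus I'}, \tag{6}$$
where the sum is over subsets of the positions of $I$. Let $x\in\{v,\bar v\}$ and $0\le r<k$. Contract (6) with $x\otimes v^{\otimes r}$ and take the covariance with $g_z$. The empty subset contributes zero. Every other term is a factor bounded by $C_k$ times the inner product of a block of $B^\top x$ or $B^\top v$ with a tensor power of $v$. Hence
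$$|\mathrm{Cov}(g_z,(x^\top X)V^r)|\le C_k\delta^{1/5}. \tag{7}$$
This proves the last claim. Also, $\mathbb E\bar VV^r=0$, since the two supports are disjoint.

Expand $e^{\zeta V}$ to degree $k-1$. Both $|\zeta|$ and the number of grid points are at most $C_k$. By (7), the polynomial part contributes at most $C_k\delta^{1/5}\le e^{-k}$ to $\sum_za_z$. Since $t^k/k!\le e^{-2k}e^{e^2t}$ for $t\ge0$, the remainder is at most
$$e^{|\zeta V|}|\zeta V|^k/k!\le R:=e^{-2k}\exp\big(\sqrt k|V|/(Ks)\big).$$
Sub-Gaussianity gives $\mathbb ER^2\le2e^{-2k}$. The remainder therefore contributes at most $2\mathbb ER+\mathbb E|\bar V|R\le5e^{-k}$. ∎

Let $W$ have density proportional to $(\sin(x/4)/x)^4$. Its characteristic function vanishes outside $[-1,1]$. For $\Xi>0$, define
$$\psi(x)=\mathbb E|x+W/\Xi|=\frac1\pi\int\frac{1-\chi_W(\xi/\Xi)\cos\xi x}{\xi^2}\,d\xi. \tag{8}$$
Then $|\psi'|\le1$ and $x\psi'(x)\le|x|\le\psi(x)$. Put $e(x)=\psi(x)-x\psi'(x)$.

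**Lemma 2 (Smoothing).** Let $\nu$ be a finite positive measure with Fourier transform $\widehat\nu$, and let $0<\Xi_0\le\Xi$. For every $y$,
$$\int e(x-y)\,\nu(dx)\le\frac C{\Xi\,\Xi_0}\int_{-\Xi_0}^{\Xi_0}|\widehat\nu|.$$

*Proof.* By symmetry of $W$,
$$e(x)=\Xi^{-1}\mathbb E\big[|W|\mathbf 1\{|W|>\Xi|x|\}\big]\le C\,\Xi^{-1}(1+\Xi|x|)^{-2}.$$
Esseen's concentration inequality [14] bounds the $\nu$-mass of every interval of length $1/\Xi_0$ by $C\Xi_0^{-1}\int_{-\Xi_0}^{\Xi_0}|\widehat\nu|$. Sum over consecutive intervals of length $1/\Xi$. ∎

The fourth moments of the features are bounded. Hence there is $C_0\ge18K$ such that, for $|t|\le1/C_0$,
$$\log\chi_{X_j}(t)=-t^2/2-i\kappa_jt^3/6+O(t^4),\qquad|\chi_{X_j}(t)|\le e^{-t^2/4}. \tag{9}$$

**Replacing $Z$ by $\tilde Z$.** For every real $t$,
$$\big||Z-t|-(|Z|-k)_+-|\tilde Z-t|\big|\le4^{-k}+2(|t|-k)_+.$$
In the proposition, $t$ is always $c^*$ plus a centered sub-Gaussian variable of bounded scale. Replacing $Z$ by $\tilde Z$ therefore shifts all the quantities by the same constant, up to $O(e^{-k})$. We make this replacement.

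**Part (I).** Let $A=\tilde Z-c^*-V$ and $A'=\tilde Z-c^*-v^\top X'$. Both have second moment at most $Ck^2$. Take $\Xi=\sqrt k/(9Ks)$ and $\Xi_0=\sqrt k/C_0\le\Xi$. For $|\xi|\le\Xi$, Lemma 1 gives
$$|\chi_A(\xi)-\chi_{A'}(\xi)|+|\mathbb E\bar Ve^{i\xi A}|\le Ce^{-k}.$$
By (8) and its derivative,
$$|\mathbb E\psi(A)-\mathbb E\psi(A')|\le C\int\min\{k^2,e^{-k}/\xi^2\}\,d\xi\le C/k,$$
$$|\mathbb E\bar V\psi'(A)|\le C\int_{-\Xi}^{\Xi}\min\{k,e^{-k}/|\xi|\}\,d\xi\le C/k.$$

We claim that $\mathbb Ee(A)$ and $\mathbb Ee(A')$ are at most $C/k$. If $\sigma<e^{-k}$, this follows from $e\le C/\Xi$. Otherwise, (9) and $\|v\|_\infty\le k^{-1/2}$ bound both characteristic functions on $[-\Xi_0,\Xi_0]$ by $e^{-\xi^2\sigma^2/4}+Ce^{-k}$. Lemma 2 then gives the bound $C/(\Xi\Xi_0\sigma)+Ce^{-k}\le C/k$.

Each inequality in the following two chains thus holds up to an additive $C/k$:
$$\mathbb E|A|\le\mathbb E\psi(A)\le\mathbb E\psi(A')\le\mathbb E|A'|,$$
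$$\mathbb E|A'|\le\mathbb E\psi(A)\le\mathbb E[A\psi'(A)]\le\mathbb E[(A-\bar V)\psi'(A)]\le\mathbb E|A-\bar V|.$$
This proves Part (I).

**Part (II).** If $\sigma<e^{-k}$, the claim follows from the triangle inequality. Otherwise let $T=V/\sigma\sim\mathcal N(0,1)$. For each $z$, put $y=(z-c^*)/\sigma$. We compare $\mathbb Eg_z|y-T|$ with $p_z\mathbb E|y-\sqrt{1\pm\gamma}\,G|$.

We describe the case $y\ge0$, as the other is symmetric. Use $|y-T|=y-T+2(T-y)_+$. By Lemma 1, the linear terms in $T$ contribute at most $e^{-k}$ in total. The grid points with $|y|>\gamma^{-1/2}$ contribute positive parts that total at most $C\,\mathbb E(\sqrt2|G|-\gamma^{-1/2})_+\le e^{-k/C}$, on either side of the comparison.

Now let $0\le y\le\gamma^{-1/2}$. Put $\lambda=y+1$ and $\Xi=\sqrt k/(18K)$. For $C_1$ and $k$ large, $\lambda\le\Xi$. Let $\nu$ be the distribution of $T-y$ weighted by $g_ze^{\lambda T-\lambda^2/2}$, and let $\nu_0=p_z\mathcal N(1,1)$. With $F(x)=x_+e^{-\lambda x}$,
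$$\mathbb Eg_z(T-y)_+-p_z\mathbb E(G-y)_+=e^{(1-y^2)/2}\int F\,d(\nu-\nu_0). \tag{10}$$
By the definition of $a_z$, we have $|\widehat\nu-\widehat\nu_0|\le a_z$ on $[-\Xi,\Xi]$.

Let $F_\Xi(x)=\mathbb EF(x+W/\Xi)$. We have $F(x)=\frac12\int|x-t|\,dF'(t)$, and $F'$ has total variation at most $3$. Lemma 2 with $\Xi_0=\Xi$ therefore gives
$$\int|F_\Xi-F|\,d(\nu+\nu_0)\le C(p_z/k+a_z).$$
Since $|\widehat F(\xi)|=1/(\lambda^2+\xi^2)$, Fourier inversion gives $|\int F_\Xi\,d(\nu-\nu_0)|\le a_z$. Hence (10) has absolute value at most $Cp_z\varphi(y)/k+Ca_z$, where $C$ does not depend on $C_1$.

Finally, for $|t-1|\le\gamma\le1/2$ and $y^2\le1/\gamma$,
$$\frac d{dt}\mathbb E|y-\sqrt tG|=\frac{\varphi(y/\sqrt t)}{\sqrt t}\ge\frac{\varphi(y)}4.$$
For large $C_1$, changing the variance from $1$ to $1\pm\gamma$ thus absorbs the error $Cp_z\varphi(y)/k$. Sum over $z$ and multiply by $\sigma$. ∎

## EC.3. Proof of Theorem 1

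For $v$ supported on $J$, put $\Phi(v)=\|v\|^2+\delta^{-1/2}v^\top Mv$. This is the objective of (3) at the point mass on $v$.

**Lemma 3 (Rounding).** Whenever (3) is feasible, its solution can be rounded in polynomial time to $\widehat v$ with $\|u+\widehat v\|_0\le d'$ and $\|\widehat v\|_\infty\le\theta$. Suppose also that some $v$ supported on $J$ satisfies
$$\|u+v\|_0\le d',\qquad\|v\|_\infty\le\theta,\qquad\Phi(v)\le2,\qquad|\mu(v)-m|\le e^{-k}/2.$$
Then (3) is feasible, $\widehat v$ is quiet, and
$$\|\widehat v\|^2\le\Phi(v)+C\delta^{1/2},\qquad|\mu(\widehat v)-\mu(v)|\le C(\theta^3+e^{-k}).$$

*Proof.* Consider the potential
$$\Psi=\sum_j\mathbb E\mathbf v_j^2+\delta^{-1/2}\Big(\|\widehat B_J^\top\mathbb E\mathbf v\|^2+3\sum_j\beta_j^2\operatorname{Var}\mathbf v_j\Big).$$
It is at most the objective of (3). It is concave along any line that changes at most three of the laws. Indeed, if the means change at rate $x$, the quadratic coefficient is $\delta^{-1/2}(\|\widehat B_J^\top x\|^2-3\sum_j\beta_j^2x_j^2)\le0$.

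While at least three laws are not point masses, choose three of them and two atoms in each. Transfer mass between the chosen atoms, at rates that are not all zero and that preserve both sums in the constraints of (3). Move to the endpoint of the resulting segment with the smaller $\Psi$. An atom disappears, and $\Psi$ does not increase.

When two such laws remain, continue in the same way but preserve only the first sum. When one remains, it contributes a positive amount to the first sum. The other coordinates therefore use at most $d'-1$ features, and every atom of the last law respects the budget. By concavity, one of these atoms does not increase $\Psi$.

This defines $\widehat v$, at which $\Psi=\|\widehat v\|^2+\delta^{-1/2}\|\widehat B_J^\top\widehat v\|^2$. Only the last two coordinates changed the cubic sum, and they changed it by at most $C\theta^3$.

Given $v$, round each coordinate with $u_j+v_j\ne0$ toward zero to the grid. This moves $v$ by at most $\delta$. It gives a feasible point of (3) with objective at most $\Phi(v)+C\delta^{1/2}\le3$. The bounds on $\|\widehat v\|$ and $\mu(\widehat v)$ follow. Finally, $\|B^\top\widehat v\|\le\sqrt3\delta^{1/4}+2\delta\le\delta^{1/5}$. ∎

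**Lemma 4 (Three Moments Suffice).** Suppose $\|v\|_\infty,\|\widehat v\|_\infty\le\theta$ and $\|v\|,\|\widehat v\|\le s$. Then
$$L_u(\widehat v)\le L_u(v)+\sqrt{s^2-\|v\|^2}+C\Big(\frac{\theta^2}s+\frac{|\mu(\widehat v)-\mu(v)|}{s^2}\Big).$$

*Proof.* Condition on $Z$. Add independent centered Gaussians to $v^\top X'$ and $\widehat v^\top X'$ so that both have variance $s^2$. By Jensen's inequality, this does not decrease the loss of $\widehat v$. It increases the loss of $v$ by at most $\sqrt{s^2-\|v\|^2}$.

Take $\Xi=\Xi_0=1/(C_0\theta)$. By (9), on $[-\Xi,\Xi]$ both characteristic functions have modulus at most $e^{-\xi^2s^2/4}$, and they differ by at most
$$Ce^{-\xi^2s^2/4}\big(|\xi|^3|\mu(\widehat v)-\mu(v)|+\xi^4\theta^2s^2\big).$$
Insert this into (8) to compare the smoothed losses. By Lemma 2, smoothing changes each loss by at most $C\theta^2/s$. ∎

*Proof of Theorem 1.* Assume that (1) holds and that all estimates have the stated accuracy. We exhibit a path in the search tree to a good candidate. Along the path, let $v=\omega^*_J-u$ and $\bar v=\omega^*_{J^c}$. Then $\|v\|^2+\|\bar v\|^2=\|\omega^*-u\|^2$, which is at most $1$ at the root.

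**Stage 1: finding the working set.** Apply the following moves for as long as one of them is available.

- If $|v_j|>k^{-1/2}$, pin $j$ with the grid value nearest to $v_j$. This lowers $\|\omega^*-u\|^2$ by at least $3/(4k)$.
- If $|e^\top v|>\delta$ for some $e\in\mathcal E$, step along $e$ with the sign of $e^\top v$. This lowers $\|\omega^*-u\|^2$ by at least $\delta^2$.
- If the part of $\bar v$ on the indices of the expansion has norm above $\delta$, expand. This lowers $\|\bar v\|^2$ by at least $\delta^2$ and leaves $u$ unchanged.

When no step is available,
$$v^\top Mv\le\delta^2\operatorname{tr}M+\delta^2\|v\|^2\le17\delta^2, \tag{11}$$
so $v$ is quiet.

At the end of the stage, $\bar v$ is quiet too. Suppose the expansion would leave some index out. One of the $d/\delta^2$ rows it selects has true norm at most $\delta/\sqrt d$, because $\|B\|_F\le1$. Allowing for the estimation errors, every row left out has true norm at most $3\delta/\sqrt d$. Since $\bar v$ is $d$-sparse,
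$$\|B^\top\bar v\|\le\delta+3\delta\|\bar v\|_1/\sqrt d\le4\delta.$$
The same bound holds if no index is left out. Proposition 2(I) now gives
$$L(\omega_J^*)\le L(\omega^*)+C/k. \tag{12}$$

**Stage 2: finding the center.** Keep $J$ fixed. Continue to take steps as before, and pin $j$ whenever $v_j^2>\|v\|/k$. Such a coordinate has $|v_j|>1/k$, so the pin at least halves it. It lowers $\|v\|^2$ by at least $3\|v\|/(4k)$, and hence lowers $\|v\|$ by at least $3/(8k)$.

The two stages together use at most $4k/3+8k/3=4k$ pins, $1/\delta^2$ steps and $1/\delta^2$ expansions. The algorithm therefore generates the final node. At that node, (11) holds and $\|v\|_\infty^2\le\sigma/k$, where $\sigma=\|v\|\le1$.

**Stage 3: rounding.** Take $\theta=\sqrt{\max(1,\lceil k\sigma\rceil)}/k\le k^{-1/2}$, and let $m$ be the grid point nearest to $\mu(v)$. By (11), $\Phi(v)\le\sigma^2+17\delta^{3/2}$. Lemma 3 yields a quiet $\widehat v$ with $\|\widehat v\|^2\le s^2:=\sigma^2+e^{-2k}$. The vector $u+\widehat v$ is $d$-sparse and within distance $4$ of $\omega_0$, so it is kept.

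If $\sigma\le1/k$, then $\|\widehat v-v\|\le3/k$, so $L(u+\widehat v)\le L(\omega_J^*)+3/k$. Otherwise $\theta^2\le2\sigma/k\le2\sigma^2$, and the error in Lemma 4 is at most $C/k$. Together with Proposition 2(I) for $\bar v=0$, this gives
$$L(u+\widehat v)\le L_u(\widehat v)+C/k\le L_u(v)+C/k\le L(\omega^*_J)+C/k.$$
By (2) and (12), Step 4 returns a rule of cost at most $\mathrm{OPT}+C/k$. By (1), this is at most $(1+\epsilon)\mathrm{OPT}$.

**Complexity.** Every node has $|J|\le3d/\delta^4$. It has $f(k)d$ pin children and $f(k)$ other children, so the tree has at most $f(k)d^{4k}$ nodes.

By (6), each entry of $B$ is a polynomial in expectations $\mathbb Eg_zX_I$ and $\mathbb EX_I$ with $|I|\le k$. Its degree, coefficients and number of terms are bounded by $C_k$. Each node therefore needs $f(k)d^{O(k)}D$ expectations, to accuracy $\alpha=d^{-O(k)}/f(k)$.

These integrands have second moment at most $C_k$. So do the loss differences in Step 4, because $\ell$ is Lipschitz. Truncate each integrand at level $2C_k/\alpha$, which causes bias at most $\alpha/2$, and average. Use a fresh sample for each level of the tree and for Step 4. By Hoeffding's inequality and a union bound, $f(k)d^{O(k)}\log(2D)$ samples make all estimates accurate with probability at least $0.95$. The remaining work per node is polynomial in $f(k)d^{k}$ and $D$. ∎

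## EC.4. Proof of Theorem 2

If $\eta<\epsilon$, use Theorem 1. Otherwise normalize as in (1). If $\eta d<1$, enumerate the at most $D^{1/\eta}$ supports. On each, take an $(\epsilon/C)$-net of the vectors within distance $1$ of $\omega_0$, and select as in Step 4. We may therefore assume $N=\lfloor\eta d\rfloor\ge\eta d/2$. Take $k=\lceil C(1/\eta+\log(1/\epsilon))\rceil$.

**Search.** We have $\big|\|\omega^*\|_1-\|\omega_0\|_1\big|\le\sqrt{2d}$. Among $O(e^k)$ trial values there is thus a radius $r$ with
$$\|\omega^*\|_1\le r\le\|\omega^*\|_1+e^{-k}\sqrt d.$$
For each trial value, run the search with $J=[D]$ and steps only. At the root and after each step, replace $u$ by its Euclidean projection onto the $\ell_1$ ball of radius $r$. At each node, round (3) with $d'=d+N$, $\theta=2$ and $m=0$. Select as in Step 4. The total cost is $f(\epsilon)D^{O(k)}$.

For the correct $r$, projection does not increase the distance to $\omega^*$. Some node therefore has $v=\omega^*-u$ satisfying (11) and $\sigma=\|v\|\le1$. If $\sigma<e^{-k}$, Lemma 3 gives $\|\widehat v-v\|\le3e^{-k}$, and we are done. Otherwise, let $S=\operatorname{supp}\omega^*$. From $\|u\|_1\le r$ we get $\|v_{S^c}\|_1\le\|v_S\|_1+e^{-k}\sqrt d$, and hence $\|v\|_1\le3\sqrt d\,\sigma$.

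**Extra features reduce the variance.** Let a random vector $x$ equal $\|v\|_1\operatorname{sign}(v_j)$ times the $j$th coordinate vector with probability $|v_j|/\|v\|_1$. Then $\mathbb Ex=v$. Let $\bar x$ be the average of $N$ independent copies, and put
$$v'=v-t\bar x,\qquad t=\frac N{N+9d}\ge\frac\eta{20}.$$
The vector $u+v'=\omega^*-t\bar x$ has at most $d+N$ nonzero entries, and
$$\mathbb E\|v'\|^2\le(1-t)^2\sigma^2+9dt^2\sigma^2/N=(1-t)\sigma^2.$$
By (11) and Cauchy–Schwarz,
$$\mathbb Ex^\top Mx=4\|v\|_1\sum_j\beta_j^2|v_j|\le C\sqrt d\,\delta.$$
Since $t^2/N\le1/(9d)$, it follows that $\mathbb Ev'^\top Mv'\le C\delta$. Some realization therefore has $\Phi(v')\le(1-t)\sigma^2+C\delta^{1/2}$.

Apply Lemma 3 with this $v'$. The output $\widehat v$ is quiet and satisfies $\|\widehat v\|^2\le(1-\eta/20+1/k)\sigma^2$. Because $k\ge C/\eta$, we obtain $(1+\gamma)\|\widehat v\|^2\le(1-\gamma)\sigma^2$. The function $H$ is nondecreasing, so Proposition 2(II), applied to $\widehat v$ and to $v$, gives
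$$L(u+\widehat v)\le L(\omega^*)+2e^{-k/C}.$$
Since $k\ge C\log(1/\epsilon)$, (1) and (2) finish the proof. ∎

## EC.5. Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Pass to the standard Gaussian features $\Sigma^{-1/2}X$. The feasible weights become $\{\Sigma^{1/2}\omega:\|\omega\|_0\le d\}$. Repeat Appendix EC.1 with $D$ in place of $d$, using the oracle with $\Gamma=0$ to find a nearly nearest feasible vector $\omega_0$. This gives (1).

Take $k=\lceil C/\epsilon\rceil$, and search with $J=[D]$ and steps only. There are $f(\epsilon)$ nodes. Let $M_+$ be the part of $M$ on the span of $\mathcal E$. At each node, use the oracle to minimize
$$\|x\|^2+\delta^{-1/2}x^\top M_+x$$
over all $x$ for which $u+x$ is feasible. In the original coordinates this is an instance of (5) with $\Gamma=\delta^{-1/2}\Sigma^{1/2}M_+\Sigma^{1/2}$. Select as in Step 4.

At some node, $v=\omega^*-u$ satisfies (11) and $\sigma=\|v\|\le1$. There the oracle returns $\widehat v$ with objective at most $(1+\epsilon)(\sigma^2+17\delta^{3/2})$. Since $M\preceq M_++\delta^2I$, the vector $\widehat v$ is quiet. The function $t\mapsto H(t^2)$ is nondecreasing and $1$-Lipschitz on $[0,\infty)$. Proposition 2(II) therefore gives $L(u+\widehat v)\le L(\omega^*)+C\epsilon$. ∎

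*Proof of Corollary 1.* Here $f$ may also depend on $a$ and $\varrho$. Write $\Gamma=FF^\top$, where $F$ has at most $f(\epsilon)$ columns. We have $aI\preceq\Sigma+\Gamma\preceq f(\epsilon)I$.

If $u$ is $d$-sparse, return it. Otherwise rescale so that its distance from the $d$-sparse vectors is $1$. Every feasible value of (5) is then at least $a$, and an optimal $v=\omega-u$ has $\|v\|\le f(\epsilon)$. For a large integer $n=n(\epsilon)$, make three changes.

- Restrict $v_j$ to the elements of $\{-u_j\}\cup(n\sqrt D)^{-1}\mathbb Z$ of absolute value at most $f(\epsilon)$.
- Replace $\Sigma_{ij}$ by zero when $|i-j|>n$.
- In $F^\top v=\sum_jv_jF[j,:]^\top$, round each entry of each summand to a multiple of $1/(nD)$.

The first change multiplies the optimum by a factor that tends to $1$ as $n\to\infty$, uniformly in $D$. The other two do the same to every feasible value.

The modified problem is solved exactly by dynamic programming over $j=1,\dots,D$. The state records the last $n$ values of $v$, the number of nonzero weights so far, and the rounded partial sum of $F^\top v$. There are $f(\epsilon)D^{f(\epsilon)}$ states. ∎

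## EC.6. Proof of Theorem 4

Split the $D=4d$ features into $d$ groups of four. Let $u=(1,\dots,1)/\sqrt D$. For a set $S$ containing one index from each group, put
$$\omega^S=4u_S,\qquad v^S=(\omega^S-u)/\sqrt3.$$
Then $\omega^S$ is $d$-sparse, and $v^S$ is a unit vector orthogonal to $u$.

For independent uniform $S$ and $S'$, the inner product $(v^S)^\top v^{S'}$ is an average of $d$ independent centered variables in $[-1,1]$. By Hoeffding's inequality and a union bound, there is a family $\mathcal S$ of $\lfloor e^{\sqrt d/4}\rfloor$ sets whose pairwise inner products are at most $d^{-1/4}$ in absolute value.

In both constructions below, $Y$ is a function of $X$ and an auxiliary variable $U$. Under a reference law $\mathbb P_0$, the variable $U$ is independent of $X\sim\mathcal N(0,I_D)$. The law $\mathbb P_S$ has density $1+\zeta_S$ with respect to $\mathbb P_0$, where $\zeta_S=\zeta(U,T)$ and $T=(v^S)^\top X$. The function $\zeta$ will satisfy
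$$|\zeta|\le1,\qquad\mathbb E_0\,\zeta(U,t)=0\ \text{ for all }t,\qquad\int\zeta(U,t)t^r\varphi(t)\,dt=0\ \text{ for }0\le r<k. \tag{13}$$
In particular, $X$ remains standard Gaussian under $\mathbb P_S$. Write $\mathcal R_0$ and $\mathcal R_S$ for the risks.

Under $\mathbb P_0$, the residual of any rule will be a mixture of at most four Gaussians, with weights depending only on $b,h$. The $L^2$ norm of the loss of any rule is therefore at most $C$ times its risk.

**Lemma 5 (Indistinguishability).** Suppose $\mathcal R_0\ge r_0$ for all $(1+\eta)d$-sparse rules, and $\mathrm{OPT}\le r_1$ under every $\mathbb P_S$, where $r_0\ge(1+2\epsilon)r_1>0$. For large $d$, no algorithm with tolerance $\alpha=2d^{-k/8}$ and fewer than $e^{\sqrt d/8}$ queries achieves (4) with probability $1/2$ for every $S\in\mathcal S$.

*Proof.* By (13), the Hermite expansion of $\zeta(U,\cdot)$ starts at degree $k$. Hence $|\mathbb E_0\zeta_S\zeta_{S'}|\le d^{-k/4}$ for distinct $S,S'\in\mathcal S$.

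Let $\mathbb E_0q^2\le1$, and suppose that $n$ sets $S$ have $|\mathbb E_Sq-\mathbb E_0q|>\alpha$. With suitable signs, Cauchy–Schwarz gives
$$n^2\alpha^2\le\mathbb E_0\Big(\sum\pm\zeta_S\Big)^2\le n+n^2d^{-k/4}.$$
Thus $n\le d^{k/4}$.

Let the oracle answer $\mathbb E_0q$ whenever this is a valid answer. Fix the algorithm's randomness and run it on the answers $\mathbb E_0q$. Apply the bound on $n$ to each query and to the normalized loss of the output. For all but $(e^{\sqrt d/8}+1)d^{k/4}=o(|\mathcal S|)$ sets $S$, the actual run is the same and its output satisfies $\mathcal R_S\ge(1-C\alpha)\mathcal R_0$. That output either exceeds the budget or costs more than $(1+\epsilon)r_1$. Averaging over the randomness finishes the proof. ∎

We will use the following fact. Under the Gaussian measure, every polynomial $p$ of degree below $k$ satisfies
$$\|p\|_{L^2}\le3^k\|p\|_{L^1}. \tag{14}$$
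It follows from Hölder's inequality and the hypercontractive bound $\|p\|_{L^4}\le3^{k/2}\|p\|_{L^2}$. Below, $k$ exceeds a large constant.

**First construction: the exponent $1/(\epsilon+\eta)$.** Let $U=(I,G)$, with $I$ uniform on $\{1,2\}$ and independent of $G$. Demand has two regimes:
$$Y=u^\top X+6G\quad\text{if }I=1,\qquad Y=7u^\top X\quad\text{if }I=2.$$
Let $\ell_0=\min_c\mathbb E\ell(G-c)>0$.

Suppose $\eta<1/2$. A $(1+\eta)d$-sparse $\omega$ with $m=u^\top\omega$ has $\|\omega\|^2\ge4m^2/(1+\eta)\ge4(1-\eta)m^2$. Under $\mathbb P_0$, its residual variances in the two regimes are therefore at least $Q_1(m)-4\eta m^2$ and $Q_2(m)-4\eta m^2$, where
$$Q_1(m)=3m^2+(m-1)^2+36,\qquad Q_2(m)=3m^2+(m-7)^2.$$
These bounds are at least $(1-2\eta)Q_i(m)$. The function $\sqrt{Q_1}+\sqrt{Q_2}$ is convex. It is symmetric about $m=1$, since $Q_2(m)=Q_1(2-m)$, and $Q_i(1)=39$. Hence, for every intercept,
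$$\mathcal R_0(\omega,c)\ge r_0:=\ell_0\sqrt{39(1-2\eta)}.$$

Under $\mathbb P_0$, the residual of $\omega^S$ is $\mathcal N(0,39)$ in both regimes. With the best intercept $c_1$, which depends only on $b,h$, its risk is $\ell_0\sqrt{39}$. We now couple $G$ with $T$ so as to lower this risk.

Let $\xi=4\sqrt{k/3}$. The Hermite components of $e^{-i\sqrt3\xi t}$ of degree below $k$ have total squared norm $\mathbb P(\mathrm{Poisson}(16k)<k)\le e^{-9k}$. By (14),
$$|\mathbb E[p(G)e^{-i\sqrt3\xi G}]|\le e^{-3k}\|p\|_{L^1}\qquad\text{whenever }\deg p<k.$$
Apply the Hahn–Banach theorem to the real and imaginary parts. It gives a function $w$ with $|w|\le e^{-k}$ such that $e^{-i\sqrt3\xi t}-w(t)$ is orthogonal to all these polynomials. Define
$$\zeta(U,t)=\tfrac14\mathbf 1\{I=1\}\operatorname{Re}\Big[\big(e^{i\xi(6G-c_1)}-\mathbb E_0e^{i\xi(6G-c_1)}\big)\big(e^{-i\sqrt3\xi t}-w(t)\big)\Big].$$
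This satisfies (13).

In the first regime, the residual of $(\omega^S,c_1)$ is $A=6G-\sqrt3T-c_1$. By (13), the perturbation does not change its mean. Therefore
$$\mathcal R_S(\omega^S,c_1)-\ell_0\sqrt{39}=\tfrac{b+h}2\,\mathbb E_0[\zeta_S|A|]=\tfrac{b+h}{16}\,\mathbb E_0[|A|\cos\xi A]+O(e^{-k}).$$
Let $p_A$ be the density of $\mathcal N(-c_1,39)$. Integration by parts on each half-line gives
$$\mathbb E_0[|A|\cos\xi A]=-2p_A(0)/\xi^2+O(\xi^{-3}).$$
We may thus take $r_1=\ell_0\sqrt{39}-1/(Ck)$. When $\epsilon+\eta$ is small, Lemma 5 applies with $k=\lfloor1/(C'(\epsilon+\eta))\rfloor$ for a large constant $C'$.

**Second construction: the exponent $\log(1/\epsilon)$.** Let $t_0=4\sqrt{3k}$. Let $U=(I,I')$ consist of independent signs, with $I$ uniform and $\mathbb P(I'=-1)=b/(b+h)$. Put
$$Y=u^\top X+I'a_I,\qquad a_{+1}=t_0,\quad a_{-1}=5t_0.$$
For $x=(\omega-u)^\top X+c$, averaging over $I'$ gives
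$$\mathbb E_{I'}\,\ell(I'a_I-x)=\frac{2bh}{b+h}a_I+h(x-a_I)_++b(-x-a_I)_+.$$
The first term has mean $r=6t_0bh/(b+h)$. Every $2d$-sparse $\omega$ has $\|\omega-u\|^2\ge1/2$, so
$$\mathcal R_0(\omega,c)\ge r+\tfrac12\ell_-\,\mathbb P\big(G\ge\sqrt2(t_0+1)\big)\ge r_0:=r+e^{-2t_0^2}.$$

By (14) and Cauchy–Schwarz, a polynomial of degree below $k$ has at most half of its Gaussian $L^1$ norm on $\{|t|>4\sqrt k\}$. The Hahn–Banach theorem in $L^1([-4\sqrt k,4\sqrt k],\varphi)$ therefore gives a function $w$ with $|w|\le1$ that equals $-1$ for $|t|>4\sqrt k$ and is orthogonal to all these polynomials. The function $\zeta(U,t)=Iw(t)$ satisfies (13).

Under $\mathbb P_S$, the sign $I$ remains uniform and $I'$ remains independent of $(I,X)$. The event $\{I=1,\ \sqrt3|T|>t_0\}$ has probability zero. Hence
$$\mathcal R_S(\omega^S,0)\le r+\ell_+\mathbb E(\sqrt3|G|-5t_0)_+\le r_1:=r+e^{-4t_0^2}.$$
Since $r\le Ct_0$, Lemma 5 applies whenever $\epsilon\le e^{-3t_0^2}=e^{-144k}$. We may take $k=\lfloor\log(1/\epsilon)/144\rfloor$.

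**Combining the constructions.** Use the first construction if $1/(\epsilon+\eta)\ge\log(1/\epsilon)$, and the second otherwise. For small $\epsilon$, the resulting $k$ is large and at least a constant multiple of $\Lambda(\epsilon,\eta)$. Lemma 5 proves the theorem. ∎

**The initial ball in Remark 3.** Both families satisfy $\mathbb E|Y|\le C\cdot\mathrm{OPT}$. In the second, this follows from $\mathrm{OPT}\ge r$. In the first, $X$ has the same law in both regimes and $u^\top X$ is independent of $G$, so the triangle inequality gives $\mathrm{OPT}\ge3\ell_-\mathbb E|G-u^\top X|$. With $a$ as in Appendix EC.1,
$$a\ell_-\|(\omega^*,c^*)\|\le\mathrm{OPT}+\mathcal R_S(0,0)\le C\,\mathbb E|Y|.$$
The origin can therefore serve as the center in Proposition 1, with radius $C$ for the first family and $C\sqrt k$ for the second.
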